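\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}

\title{Diploidy Preserves Evolutionary Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that an evolutionarily stable strategy of a matrix game is dynamically
stable under single-locus selection in a diploid population, whenever the
population can realize it. The numbers of alleles and strategies and the pattern
of dominance are arbitrary. Cressman, Hofbauer, and Hines proved this for at most
three alleles in 1996, and the general case was left open. The proof constructs an
entropy-like Lyapunov function whose derivative is at most a positive multiple of
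the derivative of the KL-divergence in the haploid model. The result extends to
discrete generations with momentum under weak selection. It also extends to
non-gradient learning dynamics with any real-analytic parametrization, with no
condition on the rank of the Jacobian, and it fails for parametrizations that are
only infinitely differentiable.
\end{abstract}

\section{Introduction}

Evolutionarily stable strategies (ESS) are widely used to predict the outcome of
natural selection. Their dynamical justification is that an ESS attracts nearby
trajectories of the replicator equation \cite{TJ,HSS}. That equation describes
organisms that pass their strategies unchanged to their offspring. Most of the
animals to which the theory is applied are diploid: they pass on alleles, and a
strategy is determined by a pair of alleles. Maynard Smith asked whether such a
population still evolves to an ESS \cite{MS}.

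The question has a counterpart in machine learning. Allele frequencies are
parameters, the mean strategy is the output of a nonlinear model, and selection
carries a fitness signal back through the Jacobian of that model. Two difficulties
then meet. The fitness landscape need not be a gradient, so it can rotate the
population as in the rock-paper-scissors game. The Jacobian can also lose rank at
the very states that realize the ESS, so that linearization gives no answer.

We show that the ESS is stable nonetheless. In the standard single-locus model,
every genetic state that realizes the ESS is Lyapunov stable, and every nearby
trajectory converges to such a state. Our argument parallels an idea of Harper and
Safyan \cite{HaS}. They add a mechanism of inheritance, momentum $\beta$, to the
replicator equation and observe that in the continuous limit it only multiplies
the derivative of the KL-divergence by $1/(1-\beta)$. Stability then follows
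whether or not the dynamic is a gradient flow. We show that Mendelian inheritance
can be treated in the same way. The divergence must be replaced by an entropy
adapted to the genetics, and the multiplier becomes the logarithm of the
reciprocal distance to the ESS.

We first recall the haploid theory and explain why its proof fails under dominance.
We then state the stability theorems, introduce the adapted entropy, and compute
its derivative. An example shows that analyticity cannot be dropped. The remaining
proofs are in the supplement.

The case of two pure strategies was treated by Maynard Smith, Eshel, and Lessard
\cite{MS,Eshel,Lessard}, and semi-dominant inheritance by Cressman and Hines
\cite{CH}; see also \cite{HB} for an early local analysis. The closest work is that
of Cressman, Hofbauer, and Hines \cite{CHH}, who proved stability for at most three
alleles using center manifolds and normal forms. Hofbauer records the general case
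as open \cite{Hweb}, and we know of no later solution. For gradient flows, stability
at degenerate minima follows from the {\L}ojasiewicz inequality \cite{AK}. For
non-gradient learning dynamics, the positive results known to us use extra
structure, such as a full-rank Jacobian \cite{Sakos} or a homogeneous model
\cite{BB}. This paper contributes (1) the diploid stability theorem for any number
of alleles, (2) its extension to discrete generations with momentum and to analytic
models in machine learning, and (3) the construction of an entropy adapted to any
finite family of analytic functions.

\section{Preliminaries}

We refer to \cite{HS} for background on evolutionary games and their genetic
versions. We write $\Delta^n$ for the probability simplex in $\R^n$, $|\cdot|$ for
the Euclidean norm, and $a\circ b$ for the coordinatewise product of vectors. We set
$0\log 0=0$.

\subsection{Fitness Landscapes and Evolutionarily Stable States}

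Let $f:\Delta^m\to\R^m$ be a Lipschitz fitness landscape on $m$ pure strategies. The
main example is a matrix game $f(p)=Ap$, with $A$ not necessarily symmetric. A point
$\hat p\in\Delta^m$ is an ESS if
\[
G(p):=(\hat p-p)\cdot f(p)>0
\]
for all $p\ne\hat p$ near $\hat p$. For matrix games this is equivalent to Maynard
Smith's definition \cite{HSS}. Letting $p$ approach $\hat p$ along a segment gives the
Nash condition
\[
\ell(p):=(\hat p-p)\cdot f(\hat p)\ge0\qquad\text{for all }p\in\Delta^m .
\]
We say that the ESS has \emph{quadratic growth} if $G(p)/|p-\hat p|^2$ is bounded
below by a positive constant near $\hat p$.

Every ESS of a matrix game has quadratic growth, including those on the boundary.
Indeed, near $\hat p$ the simplex coincides with a cone, $G$ has a positive minimum on
the intersection of the simplex with a small sphere about $\hat p$, and for
$0\le t\le1$
\[
G(\hat p+ty)=t^2G(\hat p+y)+t(1-t)\,\ell(\hat p+y)\ge t^2G(\hat p+y).
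\]
For a general landscape put $y=p-\hat p$ and $\sigma=(\ell+|y|^2)^{1/2}$. Since
$\ell=G+y\cdot(f(p)-f(\hat p))$ and $f$ is Lipschitz, quadratic growth gives a
constant $c_0>0$ with
\begin{equation}\label{growth}
G\ge c_0\sigma^2\qquad\text{near }\hat p .
\end{equation}

\subsection{Diploid Populations}

Consider one locus with $n$ alleles at frequencies $x\in\Delta^n$. Individuals of
genotype $ij$ play the mixed strategy $p_{ij}=p_{ji}\in\Delta^m$. We assume nothing
else about these strategies. Under random mating, the mean strategies of allele $i$
and of the population are
\[
p_i(x)=\sum_jx_jp_{ij},\qquad p(x)=\sum_{i,j}x_ix_jp_{ij}.
\]
Allele $i$ has fitness $g_i(x)=p_i(x)\cdot f(p(x))$ and excess fitness
$r_i(x)=g_i(x)-x\cdot g(x)$. The diploid selection equation is
\begin{equation}\label{diploid}
\dot x_i=x_ir_i(x)=x_i\,\bigl(p_i(x)-p(x)\bigr)\cdot f(p(x)).
\end{equation}
The genetic states that realize the ESS form the set
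\[
E=\{x\in\Delta^n: p(x)=\hat p\},
\]
which we assume is nonempty. It is cut out by quadratic equations and may be
disconnected or singular. Its points need not be isolated, so one cannot ask that
each of them be asymptotically stable. We call $\hat p$ \emph{strategically stable} if
every point of $E$ is Lyapunov stable and every trajectory starting sufficiently near
$E$ converges to a point of $E$. In particular $E$ is then an asymptotically stable set,
and the mean strategy converges to $\hat p$.

\subsection{Lyapunov Functions and Dominance}

The classical haploid theorem follows by differentiating the KL-divergence
$D(\hat p\|p)=\sum_k\hat p^{(k)}\log(\hat p^{(k)}/p^{(k)})$, where superscripts in
parentheses denote coordinates.

\begin{theorem}[\cite{HSS}]\label{haploid}
Along the replicator equation $\dot p^{(k)}=p^{(k)}(f^{(k)}(p)-p\cdot f(p))$ we have
$\frac{d}{dt}D(\hat p\|p)=-G(p)$. Hence an ESS is asymptotically stable.
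\end{theorem}

For Equation \eqref{diploid} and $\hat x\in E$, the same calculation gives
\[
\frac{d}{dt}D(\hat x\|x)=-\frac12G(p)
+\frac12\,f(p)\cdot\sum_{i,j}(x_i-\hat x_i)(x_j-\hat x_j)\,p_{ij}.
\]
The second term vanishes if $p_{ij}=(p_{ii}+p_{jj})/2$, that is, if there is no
dominance. Otherwise it has no definite sign. At an interior ESS of a matrix game the
first term has size $|y|^2$, while the second can have size $|y|\,|x-\hat x|^2$.
Since $|y|$ can be much smaller than $|x-\hat x|^2$, we need a different function.

\section{Evolutionary Dynamics with Dominance}

Our main result is the diploid counterpart of Theorem \ref{haploid}.

\begin{theorem}\label{main}
Let $\hat p$ be an ESS of a matrix game or, more generally, an ESS with quadratic
growth of a Lipschitz landscape. For any number of alleles and any strategies $p_{ij}$
with $E\neq\emptyset$, the ESS is strategically stable for Equation \eqref{diploid}.
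\end{theorem}

There is no genericity assumption, and both $\hat p$ and the points of $E$ may lie on
the boundaries of their simplices. The theorem therefore covers the simultaneous
introduction of any finite number of rare mutant alleles.

\subsection{Discrete Generations and Momentum}

Following \cite{HaS}, we allow an exponentially fading memory of past fitness, that is,
Polyak momentum \cite{Polyak}. We apply it to the fitness of each allele, which keeps
the state in the simplex even at the boundary. With selection strength (or learning
rate) $\alpha>0$, momentum $\beta$, and $z^{-1}=0$, the dynamic is
\begin{equation}\label{discrete}
z^t=\beta z^{t-1}+g(x^t),\qquad
x_i^{t+1}=x_i^t\,\frac{1+\alpha z_i^t}{1+\alpha\,x^t\cdot z^t}.
\end{equation}
For $\beta=0$ this is classical viability selection, in which genotype $ij$ has
viability $1+\alpha\,p_{ij}\cdot f(p)$. Stability refers to perturbations of $x^0$.

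\begin{theorem}\label{momentum}
Under the hypotheses of Theorem \ref{main}, for every $\beta\in[0,1)$ there is an
$\alpha_0>0$ such that $\hat p$ is strategically stable for Equation \eqref{discrete}
whenever $0<\alpha\le\alpha_0$.
\end{theorem}

Some restriction on $\alpha$ is needed, since discrete steps can overshoot an ESS even
in a haploid population \cite{TJ}.

\section{Effect of Dominance on the Lyapunov Function}

\subsection{An Adapted Entropy}

The gradient of the Shannon entropy in the Fisher information geometry changes each
coordinate $x_i$ at the rate $-x_i\log x_i+O(x_i)$. We ask for a function whose gradient
acts in this way on every member of a given finite list of functions. Call $w\in\R^N$
\emph{$K$-entropic} at a point $\zeta$ if every function $q$ in the list satisfies
\begin{equation}\label{entropic}
\bigl|\,dq_\zeta(w)+q(\zeta)\log|q(\zeta)|\,\bigr|\le K|q(\zeta)| .
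\end{equation}
The list may be much longer than the dimension. These conditions can still be compatible,
because they are preserved, up to the value of $K$, under products and powers. Given
$K\ge1$ put
\[
\psi(s)=s\max\{K,\log(1/s)\},\qquad \omega(s)=s\,\psi(s),\qquad \psi(0)=0 .
\]

\begin{theorem}\label{entropy}
Let $Y\subset\R^N$ be a compact subanalytic set, for example a sphere or a closed ball,
and let $\hat\xi\in Y$. Fix a finite list of functions that are real-analytic near $Y$.
There are a constant $K\ge1$, a Lipschitz function $V:Y\to\R$, and a bounded map
$v:Y\to\R^N$ such that for all $\xi,\zeta\in Y$:
\begin{enumerate}
\item[(a)] $V(\zeta)\le V(\xi)+v(\xi)\cdot(\zeta-\xi)+\omega(|\zeta-\xi|)$.
\item[(b)] There is a $K$-entropic vector $w$ at $\zeta$ with
$|w-v(\xi)|\le2\psi(|\zeta-\xi|)$. In particular $v(\xi)$ is $K$-entropic at $\xi$.
\item[(c)] $V(\xi)-V(\hat\xi)\ge|\xi-\hat\xi|^2$ if $\xi$ is sufficiently close to $\hat\xi$.
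\end{enumerate}
\end{theorem}

By (a), $v$ is a supergradient of $V$, which is all that a Lyapunov argument requires.

\subsection{Rescaling the Derivative}\label{rescaling}

We use the standard coordinates $\xi_i=\sqrt{x_i}$, which turn the Fisher geometry into
that of the unit sphere $Y\subset\R^n$ \cite{Akin}. Then $p$, $y$, and $\ell$ become
polynomials on $Y$, and Equation \eqref{diploid} becomes
$\dot\xi=\Phi(\xi):=\frac12\,\xi\circ r$. We have $dp(w)=4\sum_i\xi_iw_ip_i$, so for $w$
tangent to $Y$
\begin{equation}\label{pairing}
8\,w\cdot\Phi=f(p)\cdot dp(w)=-d\ell(w)+\bigl(f(p)-f(\hat p)\bigr)\cdot dy(w).
\end{equation}
From here on $B$ denotes constants that depend only on the model (and later on $\beta$),
and $a\lesssim b$ means $a\le Bb$. Since $\ell$ is smooth and nonnegative on the whole
sphere, its gradient there is $\lesssim\sqrt\ell$. Equation \eqref{pairing} therefore gives
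\begin{equation}\label{speed}
|\Phi|\lesssim\sigma .
\end{equation}

Fix $\hat x\in E$. Apply Theorem \ref{entropy} at $\hat\xi=\sqrt{\hat x}$ to the list
\[
y^{(1)},\dots,y^{(m)},\qquad \ell,\qquad \xi_1,\dots,\xi_n,\qquad |\xi|^2-1 .
\]
The last function vanishes on $Y$, so every entropic vector is tangent to $Y$. Let $w$ be
$K$-entropic at a point where $y\ne0$, and put $L=\log(1/|y|)$. Since
$|y^{(k)}|\log(|y|/|y^{(k)}|)\le|y|$ and $\ell\lesssim|y|$, Equation \eqref{entropic} gives
\[
|dy(w)-Ly|\le BK|y|,\qquad d\ell(w)\ge(L-BK)\,\ell .
\]
Substituting into Equation \eqref{pairing}, we get $8\,w\cdot\Phi\le-LG+BK\sigma^2$. Now use
Equation \eqref{growth} and $L\ge\log(1/\sigma)$. There is a $\sigma_*>0$, depending on $K$,
such that
\begin{equation}\label{drift}
w\cdot\Phi\le-\frac{L}{16}\,G\le-c\,\omega(\sigma)
\qquad\text{whenever }0<\sigma\le\sigma_*,
\end{equation}
where $c=c_0/16$ does not depend on $\hat x$ or $K$. The bound
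$w\cdot\Phi\le-c\,\omega(\sigma)$ also holds when $\sigma=0$, by Equation \eqref{speed}.
Taking $w=v(\xi)$, we see that near $E$, for almost every time with $p\neq\hat p$,
\[
\frac{dV}{dt}\le\Bigl(\frac1{16}\log\frac1{|p-\hat p|}\Bigr)\cdot\bigl(-G(p)\bigr).
\]
The right side is the derivative in Theorem \ref{haploid} times a positive factor.

The calculation uses nothing about the genetic map except that it is analytic, and it has
a Euclidean analog.

\begin{theorem}\label{euclid}
Let $p:\R^n\to\R^m$ be real-analytic near $\hat\theta$ and put $\hat p=p(\hat\theta)$.
Suppose that on a neighborhood of $\hat p$ in $\R^m$ the map $f$ is Lipschitz and satisfies
$(\hat p-p)\cdot f(p)\ge c_0|p-\hat p|^2$ with $c_0>0$. Then $\hat\theta$ is Lyapunov stable for
\[
\dot\theta=\Phi(\theta):=Dp(\theta)^{T}f(p(\theta)),
\]
and every trajectory starting near $\hat\theta$ converges to a point where $p=\hat p$. For
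each $\beta\in[0,1)$ and all small $\alpha>0$, the same holds for
$z^t=\beta z^{t-1}+\Phi(\theta^t)$, $\theta^{t+1}=\theta^t+\alpha z^t$, with $z^{-1}=0$.
\end{theorem}

This applies to gradient play near an interior equilibrium of a hidden strongly monotone
game \cite{Sakos}, even at critical points of the representation map. It also applies to
expected on-policy temporal-difference learning on a finite irreducible Markov chain, whose
landscape satisfies the hypothesis at the true value function \cite{TVR}. For a network with
analytic activations, every parameter that represents the true value function is therefore
stable.

\section{Non-analytic parametrizations can break stability}

Theorem \ref{euclid} is false for $C^\infty$ maps, as a reparametrization of the spiral of
Tsitsiklis and Van Roy \cite{TVR} shows. Identify $\R^2$ with $\mathbb C$ and take
$f(p)=(-1+\mathrm i)p$ and $\hat p=0$, a damped rotation of rock-paper-scissors type. Let
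$p(\theta)=\exp(-(1+2\mathrm i)/\theta)$ for $\theta>0$ and $p(\theta)=0$ for $\theta\le0$.
For $\theta>0$,
\[
\dot\theta=\operatorname{Re}\bigl(\overline{p'(\theta)}\,f(p(\theta))\bigr)
=\theta^{-2}\exp(-2/\theta)>0,
\]
so $\hat\theta=0$ is unstable. The rotation of the landscape drives the state outward along
the spiral. Theorem \ref{entropy} shows that no singularity of an analytic map, in any
dimension, can have this effect.

\section{Discussion}

Single-locus Mendelian inheritance cannot destabilize an ESS of a matrix game that it is able
to express, whatever the number of alleles and the dominance relations among them. Under weak
selection this remains true with discrete generations and a fading memory of past fitness. In
each case the proof compares the derivative of a Lyapunov function with its haploid
counterpart, and no classification of degenerate cases is needed.

The results are local and give no rate of convergence. We have not treated recombination among
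several loci, nonrandom mating, or nonlinear landscapes whose ESS lacks quadratic growth.

\section*{Broader Impact discussion}

The results are mathematical. They support the use of phenotypic game models in biology within
the limits just stated, and we foresee no direct societal consequences.

\newpage
\section{Supplemental Material}

Sections \ref{facts} and \ref{construction} prove Theorem \ref{entropy}. They do not involve the
dynamics, and in them $x$ and $z$ denote arbitrary points of $\R^N$.

\subsection{Facts about subanalytic sets}\label{facts}

Here \emph{subanalytic} means globally subanalytic, that is, definable in the real field with
restricted analytic functions. This structure is o-minimal. We use $C^1$ cell decomposition and
the basic properties of dimension, in particular $\dim(\overline S\setminus S)<\dim S$ for
nonempty $S$ \cite{vdD}. We also use the following theorem of Parusi\'nski and of Lion and Rolin
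\cite{Par,LR}, in the form given in \cite[Theorem 2.4]{CM}.

\medskip\noindent\textbf{Preparation theorem.}
\emph{Given finitely many subanalytic subsets of $\R^N\times\R$ and finitely many subanalytic
functions on it, there is a finite partition of $\R^N\times\R$ into subanalytic cylinders, each
contained in or disjoint from each given set. A cylinder lies over a subanalytic base in $\R^N$. It
is either thin (the graph of a function on the base) or fat (the region strictly between two such
graphs, one of which may be at infinity). Each fat cylinder has a center $\eta$, a function on its
base whose graph misses the cylinder, such that on the cylinder each given function has the form
\[
q=\mu_0\,U(\mu_1,\dots,\mu_s),\qquad \mu_i(x,t)=a_i(x)\,|t-\eta(x)|^{k_i}.
\]
The $k_i$ are rational, the map $(\mu_1,\dots,\mu_s)$ is bounded, and $U$ is analytic and
nonvanishing near the closure of its image. All the functions on the bases are analytic and
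subanalytic.}
\medskip

The next two lemmas are standard consequences (compare \cite{Kur,KP,Par}), and we include their
short proofs.

\begin{lemma}\label{gradient}
Given finitely many subanalytic functions on $\R^j$, $j\geq1$, there are a constant $C$ and a
nonempty closed subanalytic set $Z$ of dimension less than $j$ such that, off $Z$, each given
function $q$ is $C^1$ and satisfies $|\nabla q|\le C|q|/\dist(\cdot,Z)$.
\end{lemma}

\begin{proof}
Apply the preparation theorem $j$ times, with each coordinate in turn in the role of $t$. Let $Z$ be
the closure of the union of the boundaries of all the cylinders and the graphs of all the centers. In
each of the partitions, a point off $Z$ is interior to a fat cylinder. There
$|\partial_t\mu_i|=|k_i\mu_i|/|t-\eta|$, so $|\partial_tq|\le C|q|/|t-\eta|$. Finally,
$|t-\eta|\ge\dist(\cdot,Z)$.
\end{proof}

The conclusion persists when $Z$ is enlarged. A \emph{$j$-sheet} in $\R^N$ is a set which, after a
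permutation of coordinates, is the graph of a subanalytic $C^1$ map with bounded derivative on a
nonempty open subset of $\R^j$. An $N$-sheet is simply an open subanalytic set.

\begin{lemma}\label{sheets}
A subanalytic set of dimension $j\ge1$ is the union of finitely many $j$-sheets and a subanalytic set
of smaller dimension.
\end{lemma}

\begin{proof}
It suffices to treat a $j$-dimensional $C^1$ cell. It is covered by finitely many relatively open
subanalytic sets $M$, on each of which one fixed Pl\"ucker coordinate of the tangent space exceeds, in
absolute value, half of the largest one. The corresponding coordinate projection $M\to\R^j$ is a local
diffeomorphism whose local inverses have uniformly bounded derivatives. Take a $C^1$ cell decomposition
compatible with $M$ with those $j$ coordinates first. The projection has discrete fibers on $M$, so the
$j$-dimensional cells in $M$ are graphs over open subsets of $\R^j$. They are $j$-sheets.
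\end{proof}

\subsection{Proof of Theorem \ref{entropy}}\label{construction}

We build $V$ one sheet at a time. The scheme is modeled on the extension of tangent vector fields in
Lipschitz stratifications \cite{Mos,Par}. The lower envelope used in each step is a logarithmic version
of the envelopes of paraboloids used to extend $C^{1,1}$ functions \cite{ALM}.

A \emph{marking} $\M$ of $\R^N$ is a finite partition into subanalytic $C^1$ submanifolds, called
pieces, together with a finite list of subanalytic functions $\R^N\to\R$ that are $C^1$ on each piece. A
vector $w$ is \emph{$(\M,C)$-entropic} at $x$ if it is tangent to the piece containing $x$ and
\[
|\E(q)|\le C|q(x)|,\qquad\text{where }\ \E(q):=dq_x(w)+q(x)\log|q(x)|,
\]
for each listed $q$. The differential is taken along the piece. For fixed $x$ and $C$ these vectors form
a closed set.

To \emph{refine} a marking is to subdivide its pieces and extend its list. A vector that is entropic for
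a refinement is entropic for the original marking, with the same constant. By cell decomposition, a
marking can be refined so that finitely many given subanalytic sets are unions of pieces and finitely
many given subanalytic functions are listed. Functions defined on a subset are extended by zero.

\begin{lemma}\label{lift}
For each marking $\M$ of $\R^{N+k}$ there is a marking $\M'$ of $\R^N$ with the following property. For
each $C'$ there is a $C$ such that, whenever $v$ is $(\M',C')$-entropic at $x$ and $t\in\R^k$, some vector
of the form $(v,v')$ is $(\M,C)$-entropic at $(x,t)$.
\end{lemma}

\begin{proof}
By induction we may take $k=1$. Apply the preparation theorem to the pieces and functions of $\M$. Choose
$\M'$ so that the base of every cylinder is a union of pieces and the following functions are listed: the
functions whose graphs define the cylinders, the centers $\eta$, the coefficients $a_i$, and, for each thin
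cylinder $t=b(x)$ and each $q$ listed in $\M$, the function $q(x,b(x))$.

Let $M$ be the piece of $\M'$ containing $x$ and $W$ the cylinder containing $(x,t)$. Then
$W\cap(M\times\R)$ is a $C^1$ submanifold contained in a piece of $\M$. If $W$ is the graph of $b$, the
vector $(v,db(v))$ is tangent to this submanifold and is $(\M,C')$-entropic.

If $W$ is fat, the submanifold is open in $M\times\R$. Put $\tau=t-\eta(x)\neq0$ and take the tangent vector
\[
w=\bigl(v,\ d\eta(v)-\tau\log|\tau|\bigr).
\]
Then $\E(|\tau|^{k_i})=0$. The product rule $\E(qq')=q\,\E(q')+q'\,\E(q)$ gives $|\E(\mu_i)|\le C'|\mu_i|$
for all $i$. For $i\ge1$ the function $\mu_i$ is bounded, and hence so is
$|d\mu_i(w)|\le|\mu_i|\,(C'+|\log|\mu_i||)$. It follows that $\E(U(\mu_1,\dots,\mu_s))$ is bounded, uniformly
in $(x,t)$ and $v$. Since $|U|$ is bounded below, the product rule gives $|\E(q)|\le C|q|$.
\end{proof}

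\begin{lemma}\label{transport}
For each marking $\M$ of $\R^N$ there is a marking $\M'$ of $\R^N$ with the following property. For each $C'$
there is a $C$ such that, whenever $v$ is $(\M',C')$-entropic at $z$ and $x\in\R^N$, there is an
$(\M,C)$-entropic vector $w$ at $x$ with
\[
\bigl|\,w-v+(x-z)\log|x-z|\,\bigr|\le C|x-z| .
\]
\end{lemma}

\begin{proof}
Mark the space of pairs $(z,x)$ with the pieces $\R^N\times M$, for $M$ a piece of $\M$. List the functions
$q(x)$ from $\M$ and the coordinates of $h=x-z$. Lemma \ref{lift} provides $\M'$ and an entropic vector $(v,w)$
at $(z,x)$. Thus $w$ is entropic for $\M$ and $|w_i-v_i+h_i\log|h_i||\le C|h_i|$. Now use
$|h_i|\log(|h|/|h_i|)\le|h|$ and enlarge $C$.
\end{proof}

Define the $C^1$ function $\varphi_K(h)=\frac12|h|^2(K-\log|h|)$, whose gradient is
$\nabla\varphi_K(h)=(K-\frac12-\log|h|)\,h$.

\begin{lemma}\label{remainder}
The remainder $R(a,b)=\varphi_K(a+b)-\varphi_K(a)-\nabla\varphi_K(a)\cdot b-\varphi_K(b)$ satisfies
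\[
-|b|\,(|a|+|b|)\le R(a,b)\le2|b|^2 .
\]
\end{lemma}

\begin{proof}
The remainder does not depend on $K$. Since $\varphi_K(\lambda h)=\lambda^2\varphi_{K-\log\lambda}(h)$, it is
homogeneous of degree two. So we may take $K=0$ and $|b|=1$, and then $\varphi_0(b)=0$. The function
$\chi(s)=\varphi_0(a+sb)$ has an absolutely continuous derivative, and almost everywhere
\[
-\log|a+sb|-\tfrac32\le\chi''(s)\le-\log|a+sb| .
\]
We have $R=\int_0^1(1-s)\chi''(s)\,ds$. The upper bound follows from $|a+sb|\ge|s+a\cdot b|$ and
$\int_{-1}^1\log(1/|s|)\,ds=2$. The lower bound follows from $\log|a+sb|\le|a|$ for $s\in[0,1]$.
\end{proof}

\begin{proposition}\label{extension}
Let $Y\subset\R^N$ be nonempty, compact, and subanalytic, and let $\M$ be a marking. There are constants $C,K$, a
Lipschitz function $V:Y\to\R$, and a bounded map $v:Y\to\R^N$ such that $v(x)$ is $(\M,C)$-entropic at each
$x\in Y$ and
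\begin{equation}\label{super}
V(x')\le V(x)+v(x)\cdot(x'-x)+\varphi_K(x'-x)\qquad\text{for all }x,x'\in Y .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\M$ lists the coordinate functions. An entropic $v$ is then automatically bounded on $Y$, and
Equation \eqref{super} implies that $V$ is Lipschitz.

Let $j=\dim Y$. If $j=0$ then $Y$ is finite, and $V=0$, $v=0$ work for large $C$ and $K$. For $j\ge1$, use Lemma
\ref{sheets} to write $Y=S_1\cup\dots\cup S_\nu\cup Y_0$, where the $S_i$ are $j$-sheets, $\dim Y_0<j$, and $\nu$ is
minimal. We use lexicographic induction on $(j,\nu)$, for all markings at once.

\medskip\emph{Step 1: removing a sheet.}
Write $S=S_1=\Gamma(\Omega)$, where $\Omega\subset\R^j$ is open and $\Gamma$ is the graph parametrization, with
$\|D\Gamma\|\le\Lambda$ and $\Lambda\ge1$. Refine $\M$ so that $S$ is a union of pieces. Apply Lemma \ref{gradient} to
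the entries of $D\Gamma$ and to the functions $q(\Gamma(\cdot))$, for $q$ listed in $\M$. Enlarge the resulting set $Z$
to contain $\partial\Omega$ and the closures of the projections to $\R^j$ of all pieces in $S$ of dimension less than
$j$. Put $S^\circ=\Gamma(\Omega\setminus Z)$, and let $Y'$ be the closure of
\[
S_2\cup\dots\cup S_\nu\cup Y_0\cup(\overline S\setminus S^\circ).
\]
Then $Y'\subset Y$ is compact and $Y\setminus Y'\subset S^\circ$. Also $Y'$ is the union of $\nu-1$ sheets and a set of
dimension less than $j$, so it precedes $Y$ in the induction.

Let $u\in\Omega\setminus Z$ and $\delta=\dist(u,Z)$. The open ball of radius $\delta$ about $u$ lies in
$\Omega\setminus Z$. The radius leading to a nearest point of $Z$ is mapped by $\Gamma$ to a curve of length at most
$\Lambda\delta$, whose limiting endpoint lies in $\overline S\setminus S^\circ$. Hence $Y'$ is nonempty and
$\dist(\Gamma(u),Y')\le\Lambda\delta$.

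Now let $x=\Gamma(u)\in Y\setminus Y'$, let $d=\dist(x,Y')>0$, and let $T$ be the tangent space of $S$ at $x$. The piece
of $\M$ containing $x$ lies in $S$ and has dimension $j$, so its tangent space is $T$. For a constant $C_0$ independent of
$x$, we claim that
\begin{align}
|dq_x(h)|&\le C_0\,|q(x)|\,|h|/d &&\text{for $h\in T$ and $q$ listed in $\M$},\label{G1}\\
\dist(x'-x,T)&\le C_0\,|x'-x|^2/d &&\text{for all }x'\in Y.\label{G2}
\end{align}
The first bound is Lemma \ref{gradient} together with $\delta\ge d/\Lambda$. The second is trivial if
$|x'-x|\ge d/(2\Lambda)$. Otherwise $x'\notin Y'$, so $x'=\Gamma(u')$ with $|u'-u|\le|x'-x|<\delta/2$. Since $D\Gamma$ is
bounded, Lemma \ref{gradient} bounds $D^2\Gamma$ by a constant times $1/\delta$ on the segment from $u$ to $u'$. Taylor's
formula then gives Equation \eqref{G2}.

\medskip\emph{Step 2: the envelope.}
Let $\M_1$ be a refinement of $\M$ in which $Y'$ is a union of pieces. Let $\M'$ be the marking that Lemma \ref{transport}
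assigns to $\M_1$. The induction hypothesis for $Y'$ and $\M'$ gives $V$, $v$, and $K$ on $Y'$. For $z\in Y'$ define
\[
Q_z(x)=V(z)+v(z)\cdot(x-z)+\varphi_{K+2}(x-z),\qquad x\in\R^N .
\]
The triples $(z,V(z),v(z))$ form a bounded set. Let $\mathcal Q$ be the family of functions defined by the same formula from
all triples in its closure, and call $z\in Y'$ the base point. There is a constant $C_1$ such that each $Q\in\mathcal Q$, with
base point $z$, has two properties:
\begin{enumerate}
\item[(i)] $Q(x')\ge V(x')+|x'-z|^2$ for all $x'\in Y'$.
\item[(ii)] For each $x\in\R^N$ there is an $(\M_1,C_1)$-entropic vector $w$ at $x$ with $|\nabla Q(x)-w|\le C_1|x-z|$.
\end{enumerate}
For $Q=Q_z$ these follow from Equation \eqref{super} on $Y'$ and from Lemma \ref{transport}. They pass to the closure because,
for fixed $x'$ and $x$, they are closed conditions on the triple.

By (i) and $Q_z(z)=V(z)$, the function $\min_{Q\in\mathcal Q}Q$ agrees with $V$ on $Y'$. We use it to extend $V$ to $Y$. At
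points $x\in Y'$ we keep the vector $v(x)$. It is $(\M_1,C_1)$-entropic, by (ii) for $Q_x$. Since $V\le Q_x$ on $Y$, Equation
\eqref{super} holds at such $x$, for all $x'\in Y$, with $K+2$ in place of $K$.

\medskip\emph{Step 3: the minimizer has a nearby base point.}
Fix $x\in Y\setminus Y'$, and choose $Q\in\mathcal Q$, with base point $z$, such that $Q(x)=V(x)$. Let $z'$ be a point of $Y'$
nearest to $x$. Put $b=x-z'$, so that $|b|=d$, and put $s=|z'-z|$.

A vector that is entropic for $\M_1$ at $z'$ is tangent to a submanifold contained in $Y'$, so it is orthogonal to $b$. Hence
$v(z')\cdot b=0$, and (ii) at $z'$ gives $\nabla Q(z')\cdot b\ge-C_1sd$. By (i) and Lemma \ref{remainder},
\begin{align*}
Q(x)&=Q(z')+\nabla Q(z')\cdot b+\varphi_{K+2}(b)+R(z'-z,b)\\
&\ge V(z')+\varphi_{K+2}(b)+s^2-C_1sd-d(s+d).
\end{align*}
On the other hand $Q(x)\le Q_{z'}(x)=V(z')+\varphi_{K+2}(b)$. So $s^2\le(C_1+1)sd+d^2$. This gives $s\le(C_1+2)d$, and therefore
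$|x-z|\le(C_1+3)d$.

\medskip\emph{Step 4: the new supergradient.}
Define $v(x)$ to be the orthogonal projection of $\nabla Q(x)$ onto $T$. By (ii) and Step 3 there is an $(\M,C_1)$-entropic vector
$w\in T$ with $|\nabla Q(x)-w|\le C_2d$, where $C_2=C_1(C_1+3)$. Thus
\[
|v(x)-w|\le C_2d,\qquad|\nabla Q(x)-v(x)|\le C_2d .
\]
The first bound and Equation \eqref{G1} show that $v(x)$ is $(\M,C_1+C_0C_2)$-entropic. The vector $\nabla Q(x)-v(x)$ is orthogonal
to $T$, so the second bound, Equation \eqref{G2}, and Lemma \ref{remainder} give, for all $x'\in Y$,
\begin{align*}
V(x')\le Q(x')&=V(x)+\nabla Q(x)\cdot(x'-x)+\varphi_{K+2}(x'-x)+R(x-z,x'-x)\\
&\le V(x)+v(x)\cdot(x'-x)+\varphi_{K+2}(x'-x)+(C_0C_2+2)\,|x'-x|^2 .
\end{align*}
This is Equation \eqref{super} with $K+6+2C_0C_2$ in place of $K$. None of the constants depends on $x$, so the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{entropy}]
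Restrict the given functions to a neighborhood of $Y$ that is a finite union of small closed boxes, which makes them subanalytic. Let
$\M$ be a marking that lists them together with $|\xi-\hat\xi|^2$. Take $\M'$ from Lemma \ref{transport}, and apply Proposition
\ref{extension} to $Y$ and $\M'$. Increase $K$ so that it exceeds $1$, $\log\operatorname{diam}Y$, and the constant supplied by Lemma
\ref{transport}.

Part (a) holds because $\varphi_K(h)\le\omega(|h|)$, and part (b) follows from Lemma \ref{transport}. For (c), put $s=|\xi-\hat\xi|$. The
entropic condition for $|\xi-\hat\xi|^2$ gives $v(\xi)\cdot(\xi-\hat\xi)\ge s^2\log(1/s)-Ks^2/2$. Equation \eqref{super} with $x=\xi$ and
$x'=\hat\xi$ then gives
\[
V(\xi)-V(\hat\xi)\ge\tfrac12s^2\log(1/s)-Ks^2,
\]
which is at least $s^2$ for small $s$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
The map $x\mapsto\sqrt x$ is a homeomorphism from $\Delta^n$ onto the nonnegative part of the sphere, so we may work with
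$\dot\xi=\Phi(\xi)$. Fix $\hat x\in E$ and take $V$ as in Section \ref{rescaling}. Along a trajectory $V$ is a Lipschitz function of time.
By Theorem \ref{entropy}(a) and Equation \eqref{drift},
\[
\frac{dV}{dt}\le v(\xi)\cdot\Phi(\xi)\le-c\,\omega(\sigma)
\]
for almost every time at which $\sigma\le\sigma_*$.

Let $\delta>0$ be so small that $\sigma\le\sigma_*$ and Theorem \ref{entropy}(c) both hold on the closed $\delta$-ball about $\hat\xi$. A
trajectory that starts inside this ball with $V-V(\hat\xi)<\delta^2$ can never reach its boundary. So every point of $E$ is Lyapunov stable.

For such a trajectory $\int_0^\infty\omega(\sigma)\,dt<\infty$. It therefore has a limit point with $\sigma=0$, that is, a limit point in $E$.
That point is Lyapunov stable, so the whole trajectory converges to it.
\end{proof}

\subsection{Proof of Theorem \ref{momentum}}

\begin{proof}
Fix $\hat x\in E$ and take $V$, $v$, and $K$ as in Section \ref{rescaling}. The constants in $\lesssim$ do not depend on $\hat x$, $K$, $\alpha$,
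or time. The functions $\psi$ and $\omega$ are increasing, $\psi(s)/s$ is nonincreasing, and
\begin{equation}\label{scaling}
\psi(\lambda s)\le\lambda\psi(s)\quad(\lambda\ge1),\qquad
\psi(\lambda s)\le\lambda\bigl(1+\log\tfrac1\lambda\bigr)\psi(s)\quad(0<\lambda\le1).
\end{equation}
Choose $\gamma\in(0,1)$ with $\beta\le\gamma^4$. Write $\xi^t=\sqrt{x^t}$, $r^t=r(x^t)$, $\sigma_t=\sigma(\xi^t)$, and
\[
\rho_t=\max_{0\le k\le t}\gamma^k\sigma_{t-k},\qquad \varepsilon=\alpha\bigl(1+\log\tfrac1\alpha\bigr).
\]
Then $\sigma_{t-k}\le\rho_{t-k}\le\gamma^{-k}\rho_t$. Since $\omega(\gamma^ks)\le\gamma^k\omega(s)$, we also have
\begin{equation}\label{memory}
\sum_{t<T}\omega(\rho_t)\le\frac1{1-\gamma}\sum_{t<T}\omega(\sigma_t)\qquad\text{for every }T .
\end{equation}

\emph{Step 1: the size of a step.}
Put $\alpha_t=\alpha/(1+\alpha\,x^t\cdot z^t)$ and $e_i^t=\alpha_t(z_i^t-x^t\cdot z^t)$, so that $\xi_i^{t+1}=\xi_i^t\sqrt{1+e_i^t}$. We have
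$|z^t|\lesssim1$. So for small $\alpha<1$,
\[
\alpha/2\le\alpha_t\le2\alpha,\qquad |e_i^t|\le B\alpha\le\min\{\tfrac12,\gamma^{-1}-1\},\qquad \xi_i^t\le\gamma^{-k}\xi_i^{t-k}.
\]
Let $\Pi_t$ be the orthogonal projection onto the tangent space of the sphere at $\xi^t$. Expanding $z^t$ gives
\begin{equation}\label{expand}
\xi^t\circ e^t=\alpha_t\,\Pi_t\sum_{k=0}^t\beta^k\,\xi^t\circ r^{t-k}.
\end{equation}
By Equation \eqref{speed}, $|\xi^t\circ r^{t-k}|\le2\gamma^{-k}|\Phi(\xi^{t-k})|\lesssim\gamma^{-2k}\rho_t$. Consequently
\begin{equation}\label{steps}
|\xi^{t+1}-\xi^t|\le|\xi^t\circ e^t|\lesssim\alpha\rho_t,\qquad |\xi^t-\xi^{t-k}|\lesssim\alpha\gamma^{-k}\rho_t .
\end{equation}

\emph{Step 2: the change in $V$.}
Write $v=v(\xi^t)$. The coordinates are in our list, so $|v_i|\le2\psi(\xi_i^t)$. Since $\psi(s)/s$ is nonincreasing, any vector $a$ with
$|a|\lesssim1$ satisfies $|v\circ a|\lesssim\psi(|\xi^t\circ a|)$. Taking $a=e^t/\alpha$ and $a=r^{t-k}$ gives
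\begin{equation}\label{weighted}
|v\circ e^t|\lesssim\alpha\psi(\rho_t),\qquad|v\circ r^{t-k}|\lesssim\gamma^{-2k}\psi(\rho_t).
\end{equation}
Use Theorem \ref{entropy}(a) and the inequality $|\sqrt{1+s}-1-s/2|\le s^2/2$. With Equations \eqref{scaling}, \eqref{steps}, and
\eqref{weighted}, they give
\begin{align*}
V(\xi^{t+1})-V(\xi^t)&\le\tfrac12\,v\cdot(\xi^t\circ e^t)+\tfrac12|v\circ e^t|\,|\xi^t\circ e^t|+\omega(|\xi^{t+1}-\xi^t|)\\
&\le\tfrac12\,v\cdot(\xi^t\circ e^t)+B\alpha\varepsilon\,\omega(\rho_t).
\end{align*}
For $0\le k\le t$, Theorem \ref{entropy}(b) supplies a $K$-entropic vector $w_{t,k}$ at $\xi^{t-k}$ with
$|v-w_{t,k}|\lesssim\varepsilon\gamma^{-k}\psi(\rho_t)$. We have
\[
\tfrac12\,v\cdot(\xi^t\circ r^{t-k})=w_{t,k}\cdot\Phi(\xi^{t-k})+(v-w_{t,k})\cdot\Phi(\xi^{t-k})
+\tfrac12(v\circ r^{t-k})\cdot(\xi^t-\xi^{t-k}),
\]
and the last two terms are $\lesssim\varepsilon\gamma^{-3k}\omega(\rho_t)$. Now $\Pi_tv=v$ and $\beta^k\gamma^{-3k}\le\gamma^k$. So Equation
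\eqref{expand} shows that along every trajectory
\begin{equation}\label{onestep}
V(\xi^{t+1})-V(\xi^t)\le\alpha_t\sum_{k=0}^t\beta^k\,w_{t,k}\cdot\Phi(\xi^{t-k})+B\alpha\varepsilon\,\omega(\rho_t).
\end{equation}

\emph{Step 3: stability.}
Choose $\alpha_0$ so that for $\alpha\le\alpha_0$ the requirements of Step 1 hold and $B\varepsilon\le c(1-\gamma)/4$, with $B$ from Equation
\eqref{onestep}. This choice does not depend on $\hat x$. Suppose that $\sigma_t\le\sigma_*$ for all $t<T$. By Equation \eqref{drift}, every term of
the sum in Equation \eqref{onestep} is then nonpositive. Keep only the term $k=0$, sum over $t$, and use Equation \eqref{memory} to obtain
\begin{equation}\label{summed}
V(\xi^T)-V(\xi^0)\le-\frac{c\alpha}4\sum_{t<T}\omega(\sigma_t).
\end{equation}
Let $\delta>0$ be small, and suppose that $V(\xi^0)-V(\hat\xi)<\delta^2$ and that $\xi^0,\dots,\xi^{T-1}$ lie within $\delta$ of $\hat\xi$. The supremum
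of $\sigma$ on the $\delta$-ball tends to zero with $\delta$. So Equation \eqref{summed} applies, and by Equation \eqref{steps} the point $\xi^T$ lies where
Theorem \ref{entropy}(c) holds. Hence $|\xi^T-\hat\xi|^2\le V(\xi^0)-V(\hat\xi)<\delta^2$. By induction the trajectory stays in the ball, which proves
Lyapunov stability.

\medskip\emph{Step 4: convergence.}
For such a trajectory, Equations \eqref{summed} and \eqref{memory} give $\sum_t\omega(\rho_t)<\infty$. Thus $\sigma_t\to0$ and the steps tend to zero, so
the limit set is connected and lies in $\{\sigma=0\}$.

Let $\tilde\xi$ be a limit point, and let $\tilde V$ and $\tilde\omega$ be given by Theorem \ref{entropy} at $\tilde\xi$. The ratio $\tilde\omega/\omega$
is bounded, and Equation \eqref{onestep} holds for $\tilde V$. By Equation \eqref{drift} there is a $t_0$ such that the corresponding products
$w_{t,k}\cdot\Phi(\xi^{t-k})$ are nonpositive whenever $t-k\ge t_0$. The other products are bounded, so they contribute $O(\gamma^t)$. The increments of
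the bounded sequence $\tilde V(\xi^t)$ are therefore bounded above by a summable sequence, and $\tilde V(\xi^t)$ converges.

It follows that $\tilde V$ is constant on the limit set. By Theorem \ref{entropy}(c), $\tilde\xi$ is an isolated point of that set. Since the set is
connected, it equals $\{\tilde\xi\}$.
\end{proof}

\subsection{Proof of Theorem \ref{euclid}}

\begin{proof}
The hypothesis forces $f(\hat p)=0$, so $\ell=0$, $\sigma=|y|$, and $|\Phi|\lesssim\sigma$. Let $Y$ be a small closed ball about $\hat\theta$, and apply
Theorem \ref{entropy} to the list of coordinates of $y=p(\theta)-\hat p$. The identity $w\cdot\Phi=f(p)\cdot dy(w)$ replaces Equation \eqref{pairing} and
gives Equation \eqref{drift} by the same calculation. The proof of Theorem \ref{main} now applies to trajectories starting near $\hat\theta$, which remain
in the interior of $Y$.

With momentum, $\theta^{t+1}-\theta^t=\alpha\sum_{k=0}^t\beta^k\Phi(\theta^{t-k})$. This gives $|\theta^{t+1}-\theta^t|\lesssim\alpha\rho_t$ and
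$|\theta^t-\theta^{t-k}|\lesssim\alpha\gamma^{-k}\rho_t$ directly. By Theorem \ref{entropy}(b),
\[
v(\theta^t)\cdot\Phi(\theta^{t-k})\le w_{t,k}\cdot\Phi(\theta^{t-k})+B\varepsilon\gamma^{-2k}\omega(\rho_t)
\]
for a $K$-entropic vector $w_{t,k}$ at $\theta^{t-k}$. Together with Theorem \ref{entropy}(a), this proves Equation \eqref{onestep} with $\alpha_t=\alpha$ for
as long as the iterates lie in $Y$. Steps 3 and 4 of the preceding proof then apply unchanged, and Step 3 keeps the iterates in $Y$.
\end{proof}

\end{document}
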